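# On the sharp worst-case complexity exponent of the MHS conjugate gradient method with Armijo line search for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case number of iterations that the modified Hestenes-Stiefel (MHS) method with Armijo backtracking needs to reach $\|\nabla f(x)\|\le\epsilon$. The known bound is $O(\epsilon^{-(2+2r)})$, where $r\ge0$ is a parameter of the method. Suppose that $f$ is bounded below and that, near the initial level set, its gradient is Lipschitz continuous and its Hessian is Hölder continuous with exponent $\nu\in[0,1]$. Here $\nu=0$ means that nothing is assumed about the Hessian. We prove the bound $O(\epsilon^{-p})$ with
$$p=\max\Big\{2,\ \frac{2+(2+\nu)r}{1+\nu}\Big\},$$
up to an additional factor $\ln\ln(1/\epsilon)$ when $\nu/(1+\nu)<r\le2\nu/(2+\nu)$. For a Lipschitz continuous Hessian, this lowers the exponent from $2+2r$ to $\max\{2,1+3r/2\}$. The exponent $p$ is sharp for every $\nu$ and all parameters of the method. It is attained by functions of three variables that depend on $\epsilon$, but whose smoothness constants and initial gaps are bounded independently of $\epsilon$.

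**Keywords.** The MHS method; global complexity bound; Hölder continuous Hessian; lower bound.

**AMS subject classification.** 90C30, 65K05, 90C60.

## 1 Introduction

We are concerned with the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $a_+=\max\{a,0\}$. A global complexity bound for a method is an upper estimate of the first index $J$ with $\|g_J\|\le\epsilon$.

The steepest descent method has the bound $O(\epsilon^{-2})$, and this exponent is sharp [1]. Bounds of the same order are known for conjugate gradient methods whose directions are controlled by restarts [2, 10, 11]. If the Hessian is Lipschitz continuous, restarted accelerated gradient methods achieve $O(\epsilon^{-7/4})$ [7], which is the optimal dimension-free order for deterministic first-order methods [15]. Less is known about conjugate gradient methods without restarts. Worst-case rates for strongly convex functions and exact line searches are given in [3]. For nonconvex functions, Liang, Wang and Zhang [8] proved the bound $O(\epsilon^{-(2+2r)})$ for the MHS method of Zhang, Zhou and Li [14]. We know of no later improvement of this bound, and of no proof that it is sharp. This paper addresses both questions, without any change to the method.

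The method is stated below. Its vector $z_k$ is a modified gradient difference of the kind introduced by Li and Fukushima [6].

**The MHS method:**

**Step 0.** The data are $x_0\in R^n$, $r\ge0$, $t>0$, $\delta,\rho\in(0,1)$ and $\epsilon>0$. Put $k=0$.

**Step 1.** Terminate if $\|g_k\|\le\epsilon$.

**Step 2.** Put $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\frac{g_k^Tz_{k-1}}{d_{k-1}^Tz_{k-1}}d_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^Tz_{k-1}}z_{k-1}, \tag{1.2}$$
where
$$z_{k-1}=y_{k-1}+\Big(\Big(-\frac{d_{k-1}^Ty_{k-1}}{d_{k-1}^Ts_{k-1}}\Big)_++t\|g_{k-1}\|^r\Big)s_{k-1}. \tag{1.3}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{1.4}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 1.1** The multiple of $s_{k-1}$ in (1.3) cancels from the numerators in (1.2). Hence
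$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)s_k-(g_{k+1}^Ts_k)y_k}{(s_k^Ty_k)_++t\|g_k\|^r\|s_k\|^2},\qquad g_k^Td_k=-\|g_k\|^2. \tag{1.5}$$

We consider functions that are bounded below and have a Lipschitz continuous gradient and, if $\nu>0$, a $\nu$-Hölder continuous Hessian near the level set. We show that the worst-case exponent for such functions is
$$p=\max\Big\{2,\ \frac{2+(2+\nu)r}{1+\nu}\Big\}. \tag{1.6}$$
For $\nu=0$ this is the exponent of [8]. It is strictly smaller than $2+2r$ whenever $r>0$ and $\nu>0$. The case $\nu=1$ covers every $C^3$ function with a bounded level set, and there the orders are as follows.

| | bound of [8] | new upper bound | new lower bound |
|---|---|---|---|
| $0\le r\le1/2$ | $\epsilon^{-(2+2r)}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $1/2<r\le2/3$ | $\epsilon^{-(2+2r)}$ | $\epsilon^{-2}\ln\ln(1/\epsilon)$ | $\epsilon^{-2}$ |
| $r>2/3$ | $\epsilon^{-(2+2r)}$ | $\epsilon^{-(1+3r/2)}$ | $\epsilon^{-(1+3r/2)}$ |

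The proof in [8] estimates the decrease of $f$ in each iteration separately. Our argument links the iterations: steps that make very little progress tend to increase $\|g_k\|$, and the method cannot reduce $\|g_k\|$ again without decreasing $f$. The upper bound is proved in Section 2 and the lower bound in Section 3.

## 2 The upper complexity bound for the MHS method

Let $\nu\in[0,1]$ and $\Omega=\{x\mid f(x)\le f(x_0)\}$. We work under the following conditions.

**Assumption 1.** There are positive constants $\Delta,L,H,\mu$ such that, with $\mathcal N=\{x\mid \operatorname{dist}(x,\Omega)<\mu\}$:

(i) $f(x_0)-\inf f\le\Delta$.

(ii) $\|g(x)-g(y)\|\le L\|x-y\|$ for $x,y\in\mathcal N$.

(iii) If $\nu>0$, then $f$ is twice differentiable on $\mathcal N$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu$ for $x,y\in\mathcal N$.

The level set need not be bounded. By compactness, the hypotheses of [8] imply Assumption 1 with $\nu=0$.

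In this section $C$ and $c$ denote positive constants that depend only on $\Delta,L,H,\mu,\nu,r,t,\delta,\rho$. We let $0<\epsilon\le1/3$ and fix any positive integer $J$ such that $\|g_k\|>\epsilon$ for all $k<J$.

From $x\in\Omega$, a step of length $\ell=\min\{\mu/2,\|g(x)\|/L\}$ along $-g(x)$ lowers $f$ by at least $\ell\|g(x)\|/2$. Therefore $\|g\|\le C$ on $\Omega$. Put $A_k=\nabla^2f(x_k)$ if $\nu>0$, and $A_k=0$ if $\nu=0$. Then $\|A_k\|\le L$, and for $\|s\|<\mu$,
$$\begin{aligned}\|g(x_k+s)-g_k-A_ks\|&\le C\|s\|^{1+\nu},\\ |f(x_k+s)-f(x_k)-g_k^Ts-\tfrac12s^TA_ks|&\le C\|s\|^{2+\nu}.\end{aligned} \tag{2.1}$$
Since $f$ and $g$ are bounded on $\Omega$, these estimates also hold for $s=s_k$ and $s=-s_{k-1}$, whatever their lengths. We abbreviate
$$G_k=\|g_k\|,\quad Y_k=\|y_k\|,\quad \ell_k=\|s_k\|,\quad e_k=s_k/\ell_k,\quad h_k=y_k/\ell_k,$$
$$D_k=-g_k^Ts_k=\alpha_kG_k^2,\qquad m_k=(e_k^Th_k)_++tG_k^r,\qquad \chi_k=\min\{1,\ell_{k-1}^\nu+\ell_k^\nu\}.$$
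For $k<J$ we have $\|h_k\|\le L$ and $t\epsilon^r\le m_k\le C$. For $1\le k<J$, (2.1) gives
$$\|h_{k-1}-A_ke_{k-1}\|+\|h_k-A_ke_k\|\le C\chi_k. \tag{2.2}$$
By (1.5), the step splits as
$$s_k=U_ke_{k-1}-v_k,\qquad U_k=\alpha_k\frac{g_k^Th_{k-1}}{m_{k-1}},\qquad v_k=\alpha_kg_k+\alpha_k\frac{g_k^Ts_{k-1}}{m_{k-1}\ell_{k-1}^2}\,y_{k-1}. \tag{2.3}$$
With $V_k=\|v_k\|$, it follows that
$$\ell_k\le|U_k|+V_k\le C\alpha_kG_k/m_{k-1}. \tag{2.4}$$
We shall often use the elementary inequality
$$G_{k+1}\ge G_k+g_k^Ty_k/G_k. \tag{2.5}$$

The first lemma shows that the part $U_ke_{k-1}$ of the step pushes the gradient norm upward, regardless of the sign of $U_k$.

**Lemma 2.1.** *Under Assumption 1, for $1\le k<J$,*
$$g_k^Ty_k\ge\frac{m_{k-1}U_k^2}{2\alpha_k}-CG_kV_k-C\frac{D_k\chi_k^2}{m_{k-1}}. \tag{2.6}$$

**Proof.** By (2.2) and (2.3), $\|y_k-U_kh_{k-1}\|\le C(V_k+\chi_k|U_k|)$. Also $U_kg_k^Th_{k-1}=m_{k-1}U_k^2/\alpha_k$. Thus
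$$g_k^Ty_k\ge m_{k-1}U_k^2/\alpha_k-CG_kV_k-CG_k\chi_k|U_k|.$$
Young's inequality applied to the last term gives (2.6). □

We introduce the scales
$$\Lambda=\epsilon^{2/(2+\nu)},\qquad\theta=\Lambda^\nu,\qquad\omega=\min\{1,\epsilon^r/\theta\}.$$
They satisfy $\theta\Lambda^2=\epsilon^2$, $m_k\ge t\omega\theta$ and
$$\epsilon^{-2}\omega^{-(2+\nu)/(1+\nu)}=\epsilon^{-p}. \tag{2.7}$$
Put
$$\hat G_k=\frac{G_k}\epsilon,\quad\hat\ell_k=\frac{\ell_k}\Lambda,\quad b_k=\frac{\alpha_k\hat G_k}\omega,\quad\hat D_k=\frac{D_k}{\omega\epsilon^2}=b_k\hat G_k,\quad S_k=\frac{m_{k-1}\ell_k^2}{D_k}.$$
For $1\le k<J$ we then have
$$\hat G_k\ge1,\qquad\alpha_k\le b_k\le\hat D_k,\qquad t\hat\ell_k^2\le S_k\hat D_k. \tag{2.8}$$

Let $b\in(0,1)$ be a constant. It will be required to be small finitely many times, always in comparison with constants that do not depend on $b$. We classify the indices $k<J$ as follows.

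- The index $k$ is *small* if $k\ge1$ and $b_k\le b$. Otherwise it is *large*.
- A *run* is a maximal block of consecutive small indices.
- The index $k$ is *inner* if both $k-1$ and $k$ are small.

The line search gives $\sum_{k<J}D_k\le\Delta/\delta$, and a large index $k\ge1$ satisfies $\hat G_k\le\hat D_k/b$. Hence
$$\sum_{k<J}\hat D_k+\sum_{k\text{ large}}\hat G_k+\hat G_J\le\frac C{\omega\epsilon^2}. \tag{2.9}$$
In particular, there are at most $C/(\omega\epsilon^2)$ large indices, and at most that many runs. For an inner index $k$, define
$$X_k=\begin{cases}Y_{k-1}/G_k,&\text{if } r\le\nu/(1+\nu),\\(1+\hat\ell_{k-1})Y_{k-1}/G_k,&\text{otherwise.}\end{cases}$$

**Lemma 2.2.** *Let Assumption 1 hold and let $b$ be small enough. If $k$ is small, then*
$$2\rho(1-\delta)D_k\le s_k^TA_ks_k+C\ell_k^{2+\nu}. \tag{2.10}$$
*If $k$ is inner, then*
$$V_k\le\alpha_kG_k+C\alpha_kY_{k-1}\big(1+\ell_{k-1}^\nu/m_{k-1}\big), \tag{2.11}$$
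$$\frac{g_k^Ty_k}{\epsilon G_k}\ge\frac14S_k\hat G_k-Cb_k(1+X_k), \tag{2.12}$$
$$\hat\ell_k^2\le\hat G_k+\hat G_{k+1}+X_k. \tag{2.13}$$

**Proof.** Let $k$ be small. By (2.4), $\ell_k\le Cb\epsilon/\theta=Cb\Lambda^{1-\nu/2}$. Thus $\ell_k/\rho<\mu$ for small $b$, and
$$\ell_k^{2\nu}\le C\Lambda^{\nu(2-\nu)}\le C\theta. \tag{2.14}$$
Inequality (2.4) also gives $\ell_k\le C\epsilon^{1-r}$, so that
$$\ell_k^\nu\le C\epsilon^r\quad\text{if } r\le\nu/(1+\nu). \tag{2.15}$$
Since $\alpha_k\le b<1$, the step $s_k/\rho$ was rejected by (1.4). Together with (2.1), this gives (2.10).

From (2.10) and (2.1) we get $0<cD_k\le s_k^Ty_k+C\ell_k^{2+\nu}$, while $s_k^Ty_k\le m_k\ell_k^2$. Consequently
$$|g_{k+1}^Ts_k|\le D_k+|s_k^Ty_k|\le C(m_k+\ell_k^\nu)\ell_k^2.$$
Now let $k$ be inner. Inserting this estimate for the index $k-1$ into (2.3) gives (2.11).

We have $\omega\ell_{k-1}^\nu/m_{k-1}\le C\hat\ell_{k-1}^\nu\le C(1+\hat\ell_{k-1})$. If $r\le\nu/(1+\nu)$, then (2.15) gives even $\ell_{k-1}^\nu/m_{k-1}\le C$. In both cases (2.11) yields
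$$V_k/\epsilon\le Cb_k(1+X_k).$$
By (2.14), $\chi_k^2\le C\theta$, so $D_k\chi_k^2/m_{k-1}\le Cb_k\epsilon G_k$. Furthermore $U_k^2\ge\ell_k^2/2-V_k^2$, and $m_{k-1}V_k^2/\alpha_k\le CG_kV_k$ by (2.4). Substituting these bounds in (2.6) and dividing by $\epsilon G_k$ proves (2.12).

The left side of (2.12) is at most $\hat G_k+\hat G_{k+1}$. Hence, by (2.8),
$$t\hat\ell_k^2\le b_kS_k\hat G_k\le Cb(\hat G_k+\hat G_{k+1}+X_k).$$
This is (2.13) when $b$ is small. □

Let $K=17^{16}$. We call an inner index $k$ *settled* if $X_k\le K\hat G_k$, and *transient* otherwise. The next lemma shows that there are few transient indices.

**Lemma 2.3.** *Let Assumption 1 hold and let $b$ be small enough.*

*(i) Within a run, the transient indices precede the settled ones.*

*(ii) Each run contains at most $C\ln\ln(1/\epsilon)$ transient indices.*

*(iii) If $r\le\nu/(1+\nu)$, the total number of transient indices is at most $C\epsilon^{-2}$.*

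**Proof.** (i) Let $k$ be settled and $k+1$ inner. By (2.5) and (2.12),
$$\hat G_{k+1}\ge\big(1-Cb(1+K)\big)\hat G_k\ge\hat G_k/2.$$
So $Y_k\le3G_{k+1}$, and (2.13) gives $\hat\ell_k^2\le(2K+3)\hat G_{k+1}$. Therefore
$$X_{k+1}\le3\big(1+\sqrt{2K+3}\big)\hat G_{k+1}\le K\hat G_{k+1},$$
and $k+1$ is settled.

(ii) For transient $k$ put $Z_k=X_k\hat G_k^{3/4}$. Then $\hat G_k\le X_k/K$ and
$$K\le Z_k\le(1+\hat\ell_{k-1})Y_{k-1}/\epsilon\le C\epsilon^{-2}.$$
Let $k$ and $k+1$ be transient. If $G_{k+1}\le G_k$, then (2.13) gives $1+\hat\ell_k\le3X_k^{1/2}$, and
$$Z_{k+1}\le X_{k+1}\hat G_{k+1}\le6\hat G_kX_k^{1/2}\le6Z_k^{7/8}.$$
The last inequality uses $\hat G_k^{11/32}\le X_k^{3/8}$. If $G_{k+1}>G_k$, then $X_{k+1}\le2(1+\hat\ell_k)$, and (2.13) gives
$$X_{k+1}^2\le24X_k+8X_{k+1}/K\le24X_k+X_{k+1}^2/25.$$
Hence $Z_{k+1}\le X_{k+1}^{7/4}\le(25X_k)^{7/8}\le17Z_k^{7/8}$. Since $Z_k\ge17^{16}$, we have $Z_{k+1}\le Z_k^{15/16}$ in both cases. Together with (i) and the two bounds on $Z_k$, this proves (ii).

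(iii) Here $\omega=1$. A transient index $i$ satisfies $Y_{i-1}>KG_i$, hence $G_i<G_{i-1}/2$. Consider a run that starts at $k$ and contains transient indices. By (i) they are $k+1,\dots,k+q$ for some $q\geq 1$. Thus $q\le\log_2\hat G_k$ and
$$G_{k+1}<G_k/2. \tag{2.16}$$
Let $j=k-1$, which is a large index, and let $F_j=f(x_j)-f(x_k)$. We claim that
$$G_k\le K_1\big(G_j+F_j^{1/2}\big) \tag{2.17}$$
for a sufficiently large constant $K_1\ge2$.

Suppose that (2.17) fails. Then $g_k^Ty_j\ge G_k^2/2$ and $Y_j\le2G_k$. By (2.3),
$$\frac{m_jU_k^2}{2\alpha_k}\ge\frac{D_kG_k^2}{8m_j\ell_j^2}.$$
We have $\ell_j\le CG_j\epsilon^{-r}$, by (2.4) if $j\ge1$ and trivially if $j=0$. With (2.15), this gives
$$\chi_k^2\le\ell_j^\nu+\ell_k^\nu\le C\hat G_j\epsilon^r\le C\hat G_jm_j.$$
By (2.1), $|F_j+\frac12(g_j+g_k)^Ts_j|\le C\ell_j^{2+\nu}$. Since $D_j\le F_j/\delta$, we obtain $|g_k^Ts_j|\le C(F_j+\ell_j^{2+\nu})$. Then (2.3) shows that
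$$G_kV_k\le CD_k\Big(\hat G_j+\frac{F_j}{m_j\ell_j^2}\Big).$$
As $F_j\le G_k^2/K_1^2$, the term containing $F_j$ is absorbed by the first term of (2.6) when $K_1$ is large. What remains is
$$g_k^Ty_k\ge-CD_k\hat G_j\ge-C\alpha_k\hat G_kG_k^2\ge-CbG_k^2.$$
For small $b$, this contradicts (2.5) and (2.16). So (2.17) holds.

It follows that $q\le\hat G_k\le K_1(2\hat G_j+F_j/\epsilon^2)$. Summing over the runs, and using (2.9) and $\sum F_j\le\Delta$, proves (iii). □

To count the settled indices we use the quantity
$$W_k=S_k+\hat D_k+\Big(\frac{Y_k}{G_k+G_{k+1}}\Big)^2.$$

**Lemma 2.4.** *Under the hypotheses of Lemma 2.3,*
$$\sum_{k\text{ settled}}W_k\le\frac C{\omega\epsilon^2}. \tag{2.18}$$
*If $k-1$ and $k$ are both settled, then*
$$W_{k-1}+W_k\ge c\,\omega^{1/(1+\nu)}. \tag{2.19}$$

**Proof.** For settled $k$ we have $b_k(1+X_k)\le(1+K)\hat D_k$. Hence (2.5) and (2.12) give $\hat G_{k+1}-\hat G_k\ge S_k/4-C\hat D_k$. From (2.12) we also get
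$$\hat G_{k+1}-\hat G_k=\frac{2g_k^Ty_k+Y_k^2}{\epsilon(G_k+G_{k+1})}\ge\Big(\frac{Y_k}{G_k+G_{k+1}}\Big)^2-C\hat D_k.$$
Therefore
$$W_k\le5(\hat G_{k+1}-\hat G_k)+C\hat D_k.$$
By Lemma 2.3(i), the settled indices of a run are consecutive, and they are followed by a large index or by $J$. Telescoping in each run and applying (2.9) gives (2.18).

For (2.19), let $W=W_{k-1}+W_k$ and $\Gamma=W^\nu/\omega$. We may assume $W\le1/4$. Then $|G_{i+1}-G_i|\le Y_i\le(G_i+G_{i+1})/2$ for $i=k-1,k$. Hence $G_{k-1},G_{k+1}\le3G_k$ and
$$Y_{k-1},\,Y_k\le4\sqrt W\,G_k.$$
By (2.8), $\alpha_k\le W$ and $\hat\ell_{k-1},\hat\ell_k\le CW$. Using (2.11), we obtain
$$\ell_{k-1}^\nu+\ell_k^\nu\le C\Gamma m_{k-1},\qquad V_k\le C\alpha_kG_k\big(1+\Gamma\sqrt W\big).$$
Since $s_k+v_k=U_ke_{k-1}$ and $A_k$ is symmetric,
$$s_k^TA_ks_k=U_k^2\,e_{k-1}^TA_ke_{k-1}-2v_k^TA_ks_k-v_k^TA_kv_k.$$
Here $U_k^2\le2\ell_k^2+2V_k^2$. By (2.2), $e_{k-1}^TA_ke_{k-1}\le m_{k-1}+C\chi_k$ and $\|A_ks_k\|\le Y_k+C\chi_k\ell_k$. Also $V_k\chi_k\ell_k\le V_k^2+\chi_k\ell_k^2$. Thus (2.10) gives
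$$D_k\le C\big[(m_{k-1}+\ell_{k-1}^\nu+\ell_k^\nu)\ell_k^2+V_kY_k+V_k^2\big].$$
Dividing by $D_k=\alpha_kG_k^2$ and inserting the preceding estimates, we find
$$1\le C\big[W(1+\Gamma)+\sqrt W(1+\Gamma\sqrt W)+W(1+\Gamma^2W)\big]\le C\big[\sqrt W+\Gamma W+(\Gamma W)^2\big].$$
So either $W\ge c$ or $\Gamma W=W^{1+\nu}/\omega\ge c$. Both alternatives imply (2.19). □

We can now state the complexity bound.

**Theorem 2.1.** *Let Assumption 1 hold with $\nu\in[0,1]$, let $0<\epsilon\le1/3$, and let $p$ be given by (1.6). Then the first index $J$ at which the MHS method satisfies $\|g_J\|\le\epsilon$ obeys*
$$J\le\begin{cases}C\epsilon^{-2}\ln\ln(1/\epsilon),&\text{if }\ \dfrac\nu{1+\nu}<r\le\dfrac{2\nu}{2+\nu},\\[2mm]C\epsilon^{-p},&\text{otherwise.}\end{cases}$$
*The constant $C$ depends only on $\Delta,L,H,\mu,\nu,r,t,\delta,\rho$. In particular, it does not depend on $n$.*

**Proof.** It suffices to bound the integer $J$ fixed at the beginning of the section.

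By (2.9), the large indices, the first indices of the runs and the first settled indices of the runs number at most $C/(\omega\epsilon^2)\le C\epsilon^{-p}$ in total. By Lemma 2.4 and (2.7), the number of the remaining settled indices is at most
$$C\epsilon^{-2}\omega^{-1-1/(1+\nu)}=C\epsilon^{-p}.$$

All other indices are transient. By Lemma 2.3(ii), their number is at most $C\omega^{-1}\epsilon^{-2}\ln\ln(1/\epsilon)$. If $r>2\nu/(2+\nu)$, then $\omega$ is a positive power of $\epsilon$, so this number is at most $C\epsilon^{-p}$. If $r\le2\nu/(2+\nu)$, then $\omega=1$ and $p=2$. In that case Lemma 2.3(iii) removes the iterated logarithm when $r\le\nu/(1+\nu)$. □

**Remark 2.1** The exponent in [8] increases as soon as $r>0$. Theorem 2.1 shows that, for a Lipschitz continuous Hessian, every $r\in[0,1/2]$ gives the order of steepest descent. For $r=1/2$ the bound drops from $\epsilon^{-3}$ to $\epsilon^{-2}$, and for $r=1$ it drops from $\epsilon^{-4}$ to $\epsilon^{-5/2}$.

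## 3 The lower complexity bound for the MHS method

We now show that the exponent $p$ is attained. As in [1], we first prescribe the iterates and then interpolate a function. The use of a repeating pattern of iterates against a conjugate gradient method goes back to Powell [13]. Our pattern consists of many tiny steps along a line, during which the gradient norm grows, followed by six steps that restore the initial situation.

The notation of Section 2 is no longer in force. Constants depend only on $\nu,r,t,\delta,\rho$, and $R=1/\rho$.

Let $B$ be a symmetric $2\times2$ matrix, let $\sigma\in R^2$, and let $\lambda,\theta>0$. We use coordinates $(u,\eta)\in R\times R^2$ and functions of the form
$$x=\lambda(\theta^{-1/2}u,\eta),\qquad\xi=\eta+u\sigma,\qquad f(x)=\lambda^2\Phi(u,\eta),\qquad\Phi=\phi(u)+Q(\xi), \tag{3.1}$$
where $Q(\xi)=\frac12\xi^TB\xi$. We call $u$ the *abscissa*. Put
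$$\omega=t\lambda^r/\theta,\quad E=\operatorname{diag}(\theta,1,1),\quad\hat g=\nabla\Phi=(\gamma,B\xi),\quad G=(\hat g^TE\hat g)^{1/2},$$
so that $g=\lambda E^{1/2}\hat g$ and $\|g\|=\lambda G$.

Write a search direction as $d=\lambda E^{-1/2}D/\omega$ with $D=(D_u,D_\eta)$, and a stepsize as $\alpha=\omega a$. We call $a$ the *multiplier*. In the new coordinates the step is $\hat s=aD$. Let a prime denote the next iterate, and put $\hat y=\hat g'-\hat g$. Then (1.5) becomes
$$D'=-\omega E\hat g'+\frac{(\hat g'^TE\hat y)\hat s-(\hat g'^T\hat s)E\hat y}{(\hat s^T\hat y)_+/\omega+G^r(\hat s_u^2+\theta\|\hat s_\eta\|^2)},\qquad\hat g^TD=-\omega G^2. \tag{3.2}$$

A *state* is a tuple $(u,\xi,\gamma,D)$ with $G>0$, $D_u\ne0$ and $\hat g^TD=-\omega G^2$. Its *slope* is $v=\sigma+D_\eta/D_u$. A step that changes $u$ by $\ell=aD_u$ changes $\xi$ by $\ell v$.

A *transition* takes the step $aD$, assigns an arbitrary value to $\gamma'$, and computes $D'$ from (3.2). Assigning $\gamma'$ is equivalent to assigning $\hat s^T\hat y$. Transitions commute with *shifts*, that is, with changes of $u$ at fixed $(\xi,\gamma,D)$. We single out two types, each with a control $\kappa>0$:
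$$\text{type I: }\ \hat s^T\hat y=-\kappa,\qquad\qquad\text{type II: }\ \hat s^T\hat y=\omega\kappa.$$
For either type, the new state is a smooth function of the old state and of $\kappa,\theta,\omega$. This function extends smoothly across $\theta=\omega=0$ as long as $B\xi\ne0$.

At $\theta=\omega=0$ we have $\hat s=\ell(1,v-\sigma)$, $E\hat y=(0,\ell Bv)$, $\hat g'^T\hat s=\hat s^T\hat y$ and $G=\|B\xi\|$. With $\pi=\xi'^TB^2v$, formula (3.2) therefore reduces to
$$\begin{aligned}&\text{type I:}&D_u'&=\pi/G^r,&v'&=(I+\tau B)v,\quad\tau=\kappa/(\ell\pi);\\&\text{type II:}&D_u'&=\pi/(G^r+\kappa/\ell^2),&v'&=v.\end{aligned} \tag{3.3}$$

The first lemma provides the six restoring steps.

**Lemma 3.1.** *For $\theta=\omega=0$ there exist $B$, $\sigma$, a multiplier $a>0$, and states $P_0,\dots,P_6$ joined by transitions of types I, I, II, I, II, II with multiplier $a$, having the following properties. Here $u_j,\xi_j,v_j$ belong to $P_j$, and $\ell_j=u_{j+1}-u_j$.*

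*(i) The matrix $B$ has one positive and one negative eigenvalue. Moreover $\|B\sigma\|=1$, $v_0=\sigma$, $\xi_0=u_0\sigma$, and $v_j^TBv_j>0$ for all $j$. The quantities $B$, $B\xi_j$, $u_0$ and $a/\ell_0$ can be taken arbitrarily close to $\operatorname{diag}(0,-3/2)$, $(\sqrt{1/30},\sqrt{29/30})$, $1$ and $2$, respectively.*

*(ii) The state $P_6$ is $P_0$ shifted by some $T\ne0$. The numbers $u_0,\dots,u_5$ are distinct modulo $T$. None of them is congruent modulo $T$ to a number $u_j+R^i\ell_j$ with $0\le j\le5$ and a nonzero integer $i$.*

*(iii) Let $\theta,\omega>0$ be small, and let $S$ and $S^*$ be states close to $P_0$. Then six transitions of the same types, with multiplier $a$, lead from $S$ to a shift of $S^*$. The states visited tend to $P_0,\dots,P_6$ as $S,S^*\to P_0$ and $\theta,\omega\to0$.*

**Proof.** For $z>1$ close to $1$ and $w$ close to $1/30$, put
$$M=\operatorname{diag}\Big(z,-\frac z{1+z}\Big),\quad B=M-I,\quad\sigma=B^{-1}\big(\sqrt w,\sqrt{1-w}\big)^T,\quad\beta=\frac{1+z}{z^2}.$$
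A direct calculation gives
$$\beta M=I+M^{-1},\qquad I-\beta B=M^{-2}. \tag{3.4}$$
Let $\psi=-\beta\sigma^TB^2M\sigma$. By (3.4), $\sigma^TB^2M^{-1}\sigma=-(1+\psi)$. As $z\to1$ and $w\to1/30$, we have $\beta\to2$ and $\psi\to0.9$. We prescribe the slopes
$$v_0=\sigma,\quad v_1=M\sigma,\quad v_2=v_3=M^{-1}\sigma,\quad v_4=v_5=v_6=\sigma.$$
For $i=0,\pm1$ we have $(M^i\sigma)^TB(M^i\sigma)=z^{2i}w/(z-1)+O(1)$. This is positive for $z$ near $1$.

Let $e>0$ be small and let $\ell_0/e$ be close to $1$. Put
$$u_0=1-\ell_0,\quad\xi_0=u_0\sigma,\quad\xi_{j+1}=\xi_j+\ell_jv_j,\quad G_j=\|B\xi_j\|,\quad\pi_j=\xi_{j+1}^TB^2v_j.$$
Then $\xi_1=\sigma$ and $\pi_0=1$. Define successively
$$a=\beta eG_0^r,\quad\ell_1=\beta e,\quad\ell_2=\frac{a\pi_1}{G_1^r},\quad\ell_3=-e-\ell_2,\quad\ell_4=\frac{a\pi_3}{G_3^r},\quad\ell_5=-e-\ell_0-\ell_4,\quad\ell_6=\ell_0.$$
The state $P_j$ has $D_u=\ell_j/a$, and its $\gamma$ is determined by $\hat g^TD=0$. By (3.4), $\xi_4=(1+e)\sigma$, and hence $\xi_6=\xi_0$. So $P_6$ is $P_0$ shifted by $T=\ell_1-2e=(\beta-2)e\ne0$.

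As $e\to0$, we have $G_j\to1$ and
$$(\pi_0,\dots,\pi_5)\to(1,\,-\psi/\beta,\,-1-\psi,\,-1-\psi,\,1,\,1).$$
Thus $a/e$ is close to $2$, and $(\ell_0,\dots,\ell_5)/e$ is close to $(1,\,2,\,-0.9,\,-0.1,\,-3.8,\,1.8)$.

We check that the transitions from $P_j$ to $P_{j+1}$ satisfy (3.3) with positive controls. For $j=0,1,3$ we have $\ell_{j+1}=a\pi_j/G_j^r$, and the slopes require $\tau_0=1$, $\tau_1=-\beta$, $\tau_3=1$. Each $\tau_j$ has the sign of $\ell_j\pi_j$, so these are transitions of type I. For $j=2,4,5$ the ratios $\ell_{j+1}G_j^r/(a\pi_j)$ are close to $1/38$, $9/10$ and $1/2$. They lie in $(0,1)$, so these are transitions of type II. This proves (i).

For (ii), regard $e,\ell_0,\ell_1,\ell_2,\ell_4$ as real analytic functions of $(z,w,e,\ell_0)$ in a ball about a point with $e=\ell_0=0$. Their parts linear in $(e,\ell_0)$ are
$$e,\quad\ell_0,\quad\beta e,\quad-\psi e,\quad-\beta(1+\psi)e.$$
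Since $(\beta,\psi)$ ranges over an open set, the five functions are linearly independent. A nontrivial linear combination of them therefore vanishes only on a null set. The field $\mathbb Q(\rho)$ is countable, so we can choose the parameters such that the five numbers are linearly independent over $\mathbb Q(\rho)$. In terms of these numbers,
$$(u_0-1,\dots,u_5-1)=(-\ell_0,\ 0,\ \ell_1,\ \ell_1+\ell_2,\ \ell_1-e,\ \ell_1-e+\ell_4).$$
No two entries differ by an integer multiple of $T=\ell_1-2e$.

In a number $u_l-1+nT$, the coefficient of $\ell_0$ is $0$ or $-1$, and the coefficients of $\ell_2$ and $\ell_4$ are $0$ or $1$. We compare this with $u_j-1+R^i\ell_j$ for $i\ne0$.

- For $j=0$, the coefficient of $\ell_0$ is $R^i-1$.
- For $j=2,3$, the coefficient of $\ell_2$ is $R^i$ or $1-R^i$.
- For $j=4,5$, the coefficient of $\ell_4$ is $R^i$ or $1-R^i$.
- For $j=1$, the coefficient of $e$ forces $n=0$, and the coefficient of $\ell_1$ then forces $R^i\in\{0,1\}$.

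In every case equality is impossible. This proves (ii).

For (iii), we show that, at $S=P_0$ and $\theta=\omega=0$, the map from the six controls to the final values of $(v,\xi,D_u)$ has a surjective derivative. By (3.3), a triangular change of variables with nonzero diagonal replaces the controls by $\tau_0,\tau_1,\ell_3,\tau_3,\ell_5,\ell_6$. The final slope
$$(I+\tau_3B)(I+\tau_1B)(I+\tau_0B)\sigma$$
depends only on the $\tau_j$. Its derivatives in $\tau_0$ and $\tau_1$ are the independent vectors $BM^{-1}\sigma$ and $BM^2\sigma$. The final $\xi$ does not depend on $\ell_6$. Its derivative in $\ell_3$ is $M^{-1}\sigma$ plus a multiple of $\sigma$, and its derivative in $\ell_5$ is $\sigma$. The final $D_u$ is $\ell_6/a$. This proves surjectivity.

The implicit function theorem now gives controls, close to the original ones, for which the final $(\xi,D)$ equals that of $S^*$. The values of $\gamma$ agree as well. Indeed, both solve $\hat g^TD+\omega G^2=0$, whose left side is strictly monotone in $\gamma$ on bounded sets when $\theta\omega$ is small. □

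During the tiny steps, every longer trial step has to be rejected. Trial points just beyond a later iterate are the dangerous ones, and the next lemma is used to avoid them. Its first half is a nested interval proof of a known fact on lacunary sequences, due to de Mathan [9] and Pollington [12]. The idea of using this fact to avoid prescribed differences is due to Katznelson [4].

**Lemma 3.2.** *There exist an integer $m\ge1$, a number $c_1>0$ and a sequence $b_k\in\{1,\rho^m\}$ such that, with $\Sigma_k=\sum_{j<k}b_j$,*
$$R^i-(\Sigma_l-\Sigma_k)\notin(0,c_1)\qquad\text{for all integers } l>k\ge0\text{ and } i\ge-m.$$

**Proof.** Choose a positive integer $n$ with $R^n\ge2n+2$, and put $c_0=1/(8nR^n)$. Let $I$ be a closed interval of length $R^{-j}/2$. For each integer $i\in(j-n,j]$, the set $\{\vartheta\mid\operatorname{dist}(\vartheta R^i,\mathbb Z)<c_0\}$ meets $I$ in at most one interval, of length at most $2c_0R^{n-j}$. Removing these sets leaves at most $n+1$ closed intervals of total length at least $R^{-j}/4$. One of them contains an interval of length $R^{-j-n}/2$.

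We iterate this, starting inside $[1-c_0/4,1)$. We obtain $\vartheta\in[1-c_0/4,1)$ and $i_0$ such that $\operatorname{dist}(\vartheta R^i,\mathbb Z)\ge c_0$ for all $i\ge i_0$.

Choose $m$ with $\rho^m\le c_0/4$. Let $b_k=1$ if the fractional part of $\vartheta\Sigma_k$ is at least $c_0/4$, and $b_k=\rho^m$ otherwise. By induction, this fractional part always lies in $[0,c_0/2)$. Hence $|R^i-(\Sigma_l-\Sigma_k)|\ge c_0/2$ for $i\ge i_0$. For $-m\le i<i_0$, the expression $R^i-(\Sigma_l-\Sigma_k)$ takes only finitely many positive values. The existence of $c_1$ follows. □

We now combine the two lemmas into a slow periodic orbit.

**Lemma 3.3.** *Fix the data of Lemma 3.1 and a neighborhood of $P_1$. Let $\theta,\omega>0$ be sufficiently small, with $a\omega\in\{\rho,\rho^2,\dots\}$. Then there exist $\phi\in C^\infty(R)$ and a state $P_1'$ in the given neighborhood with the following properties, where $C$ and $c$ do not depend on $\theta$ or $\omega$.*

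*(i) We have $|\phi(u)|\le C(1+\omega|u|)$, $|\phi''|\le C$ and $|\phi''(u)-\phi''(\tilde u)|\le C|u-\tilde u|^\nu$. The function $\phi$ is affine within distance $c$ of the abscissa of $P_1'$.*

*(ii) The MHS iteration for (3.1), continued from $P_1'$, is periodic up to a shift. A period has at least $c\,\omega^{-1/(1+\nu)}$ iterations. During the first $n$ periods, $G\ge1/2$, $\|\xi\|\le C$ and $|u|\le Cn$.*

**Proof.** *Step 1: the states.* Let $h$ be the power of $\rho$ with
$$\rho\,\omega^{1/(1+\nu)}<h\le\omega^{1/(1+\nu)},$$
and let $N=\lfloor c_2/h\rfloor$ for a small constant $c_2>0$. For $0\le k\le N$ we define a state $S_k$ by
$$(u,\eta)=(U_k,0),\qquad\gamma=-\omega q_k,\qquad D=(D_k,0,0),\qquad D_k=G_k^2/q_k,$$
where now $G_k^2=U_k^2+\theta\omega^2q_k^2$. We start with $U_0=u_0$ and $q_0=au_0^2/\ell_0$, and continue by
$$U_{k+1}=U_k+ahb_kD_k,\qquad q_k-q_{k+1}=(U_{k+1}-U_k)\Big(\frac{q_{k+1}}{U_{k+1}}-G_k^r\Big). \tag{3.5}$$
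The second equation is linear in $q_{k+1}$.

By Lemma 3.1(i), $q_0/U_0-G_0^r$ is close to $1$. Each step of (3.5) changes $(U_k,q_k)$ by $O(h)$. So, by taking $c_2$ and $\omega$ small, we keep all $S_k$ as close to $P_0$ as we wish, and
$$ch\le U_{k+1}-U_k\le Ch,\qquad ch\le q_k-q_{k+1}\le Ch,\qquad0<D_{k+1}-D_k\le Ch. \tag{3.6}$$

The passage from $S_k$ to $S_{k+1}$ is a transition with multiplier $ahb_k$. To see this, put $\ell=U_{k+1}-U_k$. Then $\hat y=(\omega(q_k-q_{k+1}),\ell B\sigma)$ and $\hat g'^T\hat s=-\omega q_{k+1}\ell$. By (3.5), the denominator in (3.2) is $\ell^2q_{k+1}/U_{k+1}$. This gives $D_\eta'=0$, and the second identity in (3.2) gives $D_u'=D_{k+1}$.

By Lemma 3.1(iii), there are transitions $S_N=P_0',P_1',\dots,P_6'$ such that $P_6'$ is $S_0$ shifted by some $T'$. Taking $c_2,\theta,\omega$ small makes $P_j'$ as close to $P_j$, and $T'$ as close to $T$, as we wish. These $N+6$ transitions form one period, and all their stepsizes are powers of $\rho$.

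We assign the value $\Phi=0$ to $S_0$. We let a transition with multiplier $\tilde a$ lower the value by $\delta\omega\tilde aG^2$, so that (1.4) holds with equality. The total decrease $\Gamma$ over one period is at most $C\omega$.

*Step 2: the function on the line $\eta=0$.* Let $U_{N+1}=U_N+aD_N$, which is the abscissa of $P_1'$. Let $\Pi$ be the continuous piecewise linear function with $\Pi(U_0)=0$ and slope $-\delta\omega q_k$ on $[U_k,U_{k+1}]$ for $0\le k\le N$, extended linearly on both sides. It takes the assigned values at $U_0,\dots,U_{N+1}$, and it is convex by (3.6). The right side of (1.4) at $S_k$ corresponds to the line
$$\Pi_k(u)=\Pi(U_k)-\delta\omega q_k(u-U_k).$$
For $k<N$ and $u>U_{k+1}$ we have $\Pi(u)>\Pi_k(u)$.

Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$. For a small constant $\iota>0$, put
$$F(u)=\Pi(u)+\sum_{k=0}^N\chi\Big(\frac{u-U_k}{\iota h}\Big)\big[\Pi(U_k)-\omega q_k(u-U_k)-\Pi(u)\big].$$
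The supports of the summands are disjoint. The function $F$ is smooth, with $F(U_k)=\Pi(U_k)$ and $F'(U_k)=-\omega q_k$. For small $h$ we have $q_k\ge\delta q_{k-1}$, so each summand is nonnegative to the left of its point $U_k$. Hence $F\ge\Pi$ outside the intervals $(U_l,U_l+\iota h)$, and $F\ge\Pi-\omega q_0\iota h$ everywhere.

We claim that, for small $\iota$,
$$F(u)>\Pi_k(u)\qquad\text{whenever } k<N,\ \ u=U_k+ahR^iD_k,\ \ R^i>b_k. \tag{3.7}$$
Such a point satisfies $u>U_{k+1}$. So only the case $u\in(U_l,U_l+\iota h)$ with $k<l\le N$ needs an argument. Put $n=l-k$. By (3.6),
$$0\le\frac{U_l-U_k}{ahD_k}-(\Sigma_l-\Sigma_k)\le Cn^2h.$$
Therefore $0<R^i-(\Sigma_l-\Sigma_k)\le C(n^2h+\iota)$. For small $\iota$, Lemma 3.2 gives $n^2h\ge c$. In particular, $n\ge2$ when $h$ is small. Using (3.6) again,
$$\Pi(u)-\Pi_k(u)\ge\delta\omega\sum_{j=k}^{l-1}(q_k-q_j)(U_{j+1}-U_j)\ge c\omega h^2n(n-1)\ge c\omega h.$$
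The last constant does not depend on $\iota$. For small $\iota$ this exceeds $\omega q_0\iota h$, which proves (3.7).

With $\iota$ now fixed, we have $|F'|\le C\omega$, $|F''|\le C\omega/h$ and $|F'''|\le C\omega/h^2$. Hence $F''$ is bounded, and its $\nu$-Hölder constant is at most $C\omega/h^{1+\nu}\le C$.

*Step 3: the function $\phi$.* Put $\phi_0(u)=F(u)-Q(u\sigma)$. For $1\le j\le5$, let $\phi_j$ be the affine function for which $\phi_j(u)+Q(\eta+u\sigma)$ has the assigned value and the assigned derivative $\gamma$ at $P_j'$. For $K>0$ and a small $\zeta\in(0,1)$, let
$$I_j=(u_j-\zeta,u_j+\zeta),\qquad\chi_j(u)=\chi\big((u-u_j)/\zeta\big),\qquad0\le j\le5.$$
We define $\phi(u)+\Gamma u/T'$ to be the $T'$-periodic function that equals
$$\chi_j(u)\big(\phi_j(u)+\Gamma u/T'\big)+\big(1-\chi_j(u)\big)K$$
on $I_j$, and equals $K$ outside the $T'$-translates of the $I_j$. The constants are chosen in the following order.

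This periodic function is bounded below independently of $K$ and $\zeta$. A search ray of the first period consists of points $(u+\ell,\xi+\ell v)$, and $v^TBv\ge c$ by Lemma 3.1(i). So there is $\bar\ell$, independent of $K$ and $\zeta$, such that $\Phi>0$ on these rays when $|\ell|\ge\bar\ell$. We choose $K$ so large that
$$K-\Gamma u/T'+Q(\xi)\ge1 \tag{3.8}$$
at all points $(u,\xi)$ of these rays with $|\ell|\le\bar\ell$.

Next consider the numbers $u_j+R^i\ell_j$ with $|R^i\ell_j|\le2\bar\ell$, where $i\ge1$ if $1\le j\le5$, and $i\ne0$ if $j=0$. They accumulate only at $u_0$. By Lemma 3.1(ii), we can choose $\zeta$ such that the intervals of radius $2\zeta$ about the points $u_l+nT$ are disjoint and contain none of these numbers. The only exception is that the interval about $u_0$ itself contains numbers with $j=0$.

Finally, we take $c_2,\theta,\omega$ small. Then the $T'$-translates of the $I_j$ are disjoint, and the abscissae of $S_k$ and $P_j'$ lie within $\zeta/4$ of $u_0$ and $u_j$, respectively. So $\phi$ is well defined, $\Phi$ has the assigned values and gradients, and (i) holds.

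*Step 4: the line search.* It remains to show that every trial step longer than the assigned one is rejected. By periodicity, it suffices to treat the first period. There all assigned values are nonpositive, so a trial point with $\Phi>0$ is rejected. This covers the trial points with $|\ell|\ge\bar\ell$. By (3.8), it also covers those whose abscissae lie outside the translates of the $I_j$.

By the choice of $\zeta$, for small $c_2,\theta,\omega$ only two kinds of trial points are left. Both come from a state $S_k$ with $k<N$, and both lie on the line $\eta=0$.

The first kind has abscissa $u\in I_0$. By (3.7) and (3.8),
$$\Phi(u,0)\ge\min\{F(u),1\}>\Pi_k(u).$$

The second kind has multiplier $a$. Its abscissa $u=U_k+aD_k$ lies in $(U_N,U_{N+1})$ by (3.6), and $\chi_1=1$ on $[u,U_{N+1}]$. On this interval $\Phi(\cdot,0)$ is convex, because $\sigma^TB\sigma>0$. Its derivative at $U_{N+1}$ is less than $-\omega q_N$, because the transition from $S_N$ is of type I. Hence
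$$\Phi(u,0)\ge\Pi(U_{N+1})+\omega q_N(U_{N+1}-u)\ge\Pi(u)>\Pi_k(u).$$
Both kinds are rejected, so the method follows the prescribed states. This proves (ii). □

We can now state the lower bound.

**Theorem 3.1.** *Let $\nu\in[0,1]$, $r\ge0$, $t>0$ and $\delta,\rho\in(0,1)$, and let $p$ be given by (1.6). There are positive constants $\Delta,L,H,c,\epsilon_0$, depending only on these parameters, with the following property. For every $\epsilon\in(0,\epsilon_0)$ there exist a function $f\in C^\infty(R^3)$ with bounded level sets and a point $x_0$ such that Assumption 1 holds with $\mathcal N$ replaced by $R^3$, and the MHS method needs at least $c\,\epsilon^{-p}$ iterations to reach $\|g_k\|\le\epsilon$.*

**Proof.** Write $x=(x^1,x^2,x^3)$. Let $\Theta\ge0$ be a smooth function with $\Theta(s)=0$ for $s\le1$ and $\Theta(s)=s^2$ for $s\ge2$.

If $p=2$, take $f(x)=-2\epsilon x^1+\Theta(\|x\|-1/\epsilon)$ and $x_0=0$. The initial gap and the second and third derivatives are bounded independently of $\epsilon$. In the ball $\|x\|\le1/\epsilon$ the function is linear, so $d_k=-g_k$ and $\alpha_k=1$ there. Hence at least $\epsilon^{-2}/2$ iterations are needed.

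Now let $p>2$, that is, $r>2\nu/(2+\nu)$.

*Step 1: scaling.* Put $\theta=\theta_1\lambda^{2\nu/(2+\nu)}$ with a small constant $\theta_1>0$. Then $\omega=t\lambda^r/\theta$ is a constant times a positive power of $\lambda$. So we can choose $\lambda\in[10\epsilon,C\epsilon]$ such that $a\omega$ is a power of $\rho$. For small $\epsilon$, Lemma 3.3 applies. The function (3.1) is
$$f_1(x)=\lambda^2\phi(\theta^{1/2}x^1/\lambda)+Q(\Xi(x)),\qquad\Xi(x)=(x^2,x^3)^T+\theta^{1/2}x^1\sigma=\lambda\xi.$$
Its Hessian is bounded by $C$ and has $\nu$-Hölder constant at most $C\theta^{(2+\nu)/2}\lambda^{-\nu}\le C$.

Consider the first $\lfloor1/(\omega\lambda^2)\rfloor$ periods of the orbit. The number of their iterations is at least
$$c\lambda^{-2}\omega^{-(2+\nu)/(1+\nu)}\ge c\,\epsilon^{-p}. \tag{3.9}$$
At these iterates $\|g\|\ge\lambda/2>\epsilon$, $\|\Xi\|\le C\lambda$ and $|x^1|\le X$, where $X=C/(\omega\lambda\theta^{1/2})\geq 1$. Put
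$$f_2(x)=f_1(x)+\Theta(|x^1|-X)+2\Theta(\|\Xi(x)\|).$$
Since $f_1\ge-C(1+|x^1|/X)-\|\Xi\|^2$, the function $f_2$ is coercive and bounded below by $-C$. It has the same type of smoothness bounds as $f_1$.

Adding a nonnegative function that vanishes near these iterates does not alter this part of the orbit, since rejected steps stay rejected. It remains to lead the method from $d_0=-g_0$ into the state $P_1'$. We do this in three iterations, constructed backward.

*Step 2: the third iteration.* Let $x_3,g_3,d_3$ be the point, gradient and direction given by $P_1'$. For small $\theta_1$ and $\epsilon$, the function $f_2$ is quadratic on the ball of radius $\lambda$ about $x_3$. Its Hessian $A$ there is congruent to $\operatorname{diag}(0,B)$ and differs from it by $O(\theta^{1/2})$.

Thus $A$ has a single negative eigenvalue $-\beta_1$, close to $-3/2$, with a unit eigenvector $e_-$ close to $(0,0,-1)$. Moreover, $g_3/\lambda$ is close to $(0,\sqrt{1/30},\sqrt{29/30})$. By Lemmas 3.1 and 3.3, these approximations can be made as accurate as we need.

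The vector $W=d_3+g_3$ is orthogonal to $g_3$, and $\|W\|\le\|d_3\|\le C\theta^{1/2}\lambda^{1-r}$. Let $W^\perp$ be its component orthogonal to $e_-$. For $0\le\kappa\le2t\lambda^{r-1}$, put
$$\beta_\kappa=\beta_1+\kappa W^Te_-,\qquad Z=e_-+\kappa(A+\beta_\kappa I)^{-1}W^\perp,$$
where the inverse is taken on the orthogonal complement of $e_-$. Then
$$(A+\beta_\kappa I)Z=\kappa W,\qquad Z=e_-+O(\theta^{1/2}).$$
Set $s_2=\lambda\varsigma Z$, $x_2=x_3-s_2$ and $g_2=g_3-As_2$. After division by $\lambda^2$, the condition $g_2^Ts_2=-\|g_2\|^2$ is a quadratic equation in $\varsigma$, close to
$$\tfrac{15}4\varsigma^2-4\sqrt{29/30}\;\varsigma+1=0.$$
The latter equation has discriminant $7/15>0$. We take the smaller root, which is about $0.43$ and depends continuously on $\kappa$. Then $\|s_2\|<\lambda$, so $g_2=\nabla f_2(x_2)$. The vector $g_2/\lambda$ is about $(0,\,0.18,\,0.33)$, and hence $\lambda/4\le\|g_2\|\le\lambda$.

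Suppose that $d_2=s_2$. Since $s_2^TAs_2<0$, the unit step satisfies (1.4). By (1.5) and $g_3^TW=0$, the next direction is
$$-g_3+\frac{-\kappa\,g_3^TZ}{t\|g_2\|^r\|Z\|^2}\,W.$$
The coefficient of $W$ vanishes at $\kappa=0$ and exceeds $1$ at $\kappa=2t\lambda^{r-1}$. We choose $\kappa$ so that it equals $1$. The next direction is then $d_3$.

*Step 3: the first two iterations.* The plane spanned by $g_2$ and $s_2$ is close to the plane $x^1=0$. Identify it isometrically with $\mathbb C$, oriented so that $s_2=-(1+\mathrm i\tau_*)g_2$ with $\tau_*>0$. Then $\tau_*$ is about $0.55$. For data in this plane, (1.5) reads
$$d_k=-(1+\mathrm i\tau_k)g_k,\qquad\tau_0=0,\qquad\tau_{k+1}=\frac{\operatorname{Im}(\bar s_ky_k)}{(\operatorname{Re}(\bar s_ky_k))_++t|g_k|^r|s_k|^2}.$$
For a small constant $\mu_0>0$ and $\vartheta\in[1,3]$, prescribe
$$g_1=\mu_0,\qquad g_0=-\mathrm i\vartheta\mu_0,\qquad s_0=d_0,\qquad s_1=d_1.$$
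Then
$$\tau_1=-\frac1{\vartheta(1+t(\vartheta\mu_0)^r)},\qquad\tau_2=\frac1\vartheta+O(\mu_0^r)+O(\lambda/\mu_0).$$
Since $r>0$, we can fix $\mu_0$ so that, for all small $\epsilon$, some $\vartheta\in[1,3]$ gives $\tau_2=\tau_*$. This means that $d_2=s_2$.

Put $x_1=x_2-s_1$ and $x_0=x_1-s_0$. The mutual distances of $x_0,x_1,x_2$ lie in $[\mu_0,5\mu_0]$, and $\|\Xi(x_0)\|,\|\Xi(x_1)\|\ge\mu_0/2$. Define
$$f(x)=f_2(x)+\sum_{j=0}^1\chi\Big(\frac{8\|x-x_j\|}{\mu_0}\Big)\Big[K_j+\big(g_j-\nabla f_2(x_j)\big)^T(x-x_j)\Big].$$
The two added terms have disjoint supports, and they give $f$ the prescribed gradients at $x_0$ and $x_1$. They vanish near $x_2$ and near all iterates counted in (3.9), because $\|\Xi\|\le C\lambda$ at those points. (A similar nonnegative perturbation is used in [5] to steer a different method onto an orbit.)

The values and gradients of $f_2$ at $x_0,x_1,x_2$ are bounded independently of $\epsilon$. So we can choose first $K_1$ and then $K_0$, large and independent of $\epsilon$, such that both added terms are nonnegative and the unit steps from $x_1$ and $x_0$ satisfy (1.4).

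The function $f$ is smooth and coercive, and it satisfies Assumption 1 on $R^3$ with constants independent of $\epsilon$. Started at $x_0$, the method passes through $x_1,x_2,x_3$ with gradient norms larger than $\epsilon$, and then follows the orbit of Lemma 3.3. The assertion follows from (3.9). □

**Remark 3.1** For $\nu=0$, Theorem 3.1 shows that the exponent $2+2r$ of [8] cannot be lowered in any bound whose constant depends only on $\Delta$, $L$, a bound for the gradient on the level set, and the parameters of the method. Some further hypothesis, such as Assumption 1(iii), is therefore needed to lower it. The theorem concerns the worst case over a class of functions. The function and the diameter of its level set depend on $\epsilon$, and we make no claim about one fixed function as $\epsilon\to0$.

## 4 Conclusions

For functions that are bounded below and have a Lipschitz continuous gradient and a $\nu$-Hölder continuous Hessian, the worst-case complexity exponent of the MHS method with Armijo backtracking is exactly $\max\{2,(2+(2+\nu)r)/(1+\nu)\}$. The method thus has the exponent of steepest descent if and only if $r\le2\nu/(2+\nu)$, which gives a criterion for choosing $r$. The upper and lower bounds agree up to a constant factor, except for $\nu/(1+\nu)<r\le2\nu/(2+\nu)$. In that range they differ by a factor $\ln\ln(1/\epsilon)$, and we do not know whether this factor is necessary.
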